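\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{On the gap between multivariate splines\\ and trained neural networks of arbitrary width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When its input weights are random and frozen, a wide ReLU network with one hidden layer is a spline method. We show that training the input weights can make it far worse, and that no amount of width repairs this. For Gaussian inputs in dimension at least four and any positive weight decay, we construct a smooth target on which frozen random features reduce the objective to an arbitrarily small fraction of its initial value. Gradient flow on both layers, started from small independent Gaussian weights, learns an arbitrarily small fraction of the same target, even in infinite time. This holds at infinite width, and at every finite width $n$ with probability at least $1-Ce^{-cn}$, for one target and one initialization scale. It also holds on a whole Wasserstein neighborhood of the initial distribution.
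\end{abstract}

\section{Introduction}

A network $f(x)=\frac1n\sum_{j=1}^n a_j(w_j^\top x)_+$ can be fitted in two ways. If the input weights $w_j$ are random and fixed, fitting is a convex problem, which becomes a kernel method as $n$ grows. Bach~\cite{bach23} relates this method to multivariate splines and Sobolev spaces, and closes by pointing to networks whose input weights are estimated as well. For the \emph{best} input weights, nearly optimal approximation bounds are now known in a wide range of cases~\cite{msx}. In practice, however, the weights come from gradient descent. The question is then whether a wide enough network, trained long enough, does at least as well as the spline. Three kinds of results bear on it:
\begin{itemize}
\item At infinite width, \emph{if} the gradient flow converges, then under regularity assumptions its limit is a global minimizer. This is the theorem of Chizat and Bach~\cite{cb18,bc21}, which allows weight decay. Its extensions~\cite{woj,ppp} also assume some form of convergence.
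\item Convergence can be proved when the initial loss is small~\cite{cccf}, when noise is added~\cite{mmn}, or when the directions of the neurons move slowly enough compared to their norms~\cite{chizat22}.
\item Spurious local minima exist at small widths~\cite{ss}. Failure at large widths is known for finitely many data points~\cite{bf} and for biases initialized at zero~\cite{hs}. In these two settings, the smoothness or support hypotheses of~\cite{cb18} do not hold.
\end{itemize}

We answer the question negatively for Gaussian inputs, Gaussian initialization, and the population square loss with weight decay. Our contributions are as follows:
\begin{itemize}
\item We construct a smooth target on which the gradient flow stays, for all times, almost as bad as the zero function, while the spline solution is almost perfect. The convergence assumption in the conditional theorems therefore cannot be dropped.
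\item The failure is not an artifact of the infinite-width limit. It holds for an open set of initial distributions, and hence for finite networks with independent weights, with a probability that tends to \emph{one} as the width grows.
\item The proof gives a criterion under which a network of any width follows a non-convergent trajectory of a two-neuron network forever, although this trajectory is unstable to the splitting of a neuron.
\end{itemize}

\section{From neural networks to potentials on the sphere}

Let $x$ be a standard Gaussian vector in $\rb^d$. We write $\langle f,g\rangle=2\E[f(x)g(x)]$, with norm $\|\cdot\|$, and $\varphi_w(x)=(w^\top x)_+$. Euclidean norms are written $|\cdot|$. A network is a probability measure $\rho$ on $\rb\times\rb^d$ with finite second moment, and width $n$ corresponds to an average of $n$ Dirac masses. For a target $f^*$ and a weight decay $\lambda>0$, the objective is
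$$
J(\rho)=\E\big[(f_\rho(x)-f^*(x))^2\big]+\frac\lambda2\int(a^2+|w|^2)\,d\rho(a,w),\qquad f_\rho=\int a\varphi_w\,d\rho(a,w).
$$
In the gradient flow (with time rescaled by $n$ at finite width), every neuron follows
\begin{equation}\label{eq:flow}
\dot a=-V_t(w)-\lambda a,\qquad \dot w=-a\nabla_wV_t(w)-\lambda w,\qquad V_t(w)=\langle f_t-f^*,\varphi_w\rangle,
\end{equation}
where $f_t$ is the current network. A \emph{solution} is a measurable family of locally Lipschitz paths, with locally bounded second moment, that satisfies Eq.~\eqref{eq:flow} for almost all $t$, with the convention $\nabla_wV_t(0)=0$. This includes all subgradient flows, since $\dot w=0$ almost everywhere on $\{t:w=0\}$. Uniqueness may fail when a neuron reaches $w=0$, and our results hold for every solution.

\begin{theorem}\label{thm}
Let $d\geqslant4$, $\lambda>0$, $\eta\in(0,1)$, and let $\rho$ be the standard Gaussian distribution on $\rb^{1+d}$. There exist a non-zero positively homogeneous target $f^*$, infinitely differentiable outside the origin, constants $R,\sigma_0>0$, and a neighborhood $\mathcal W$ of $\rho$ for the $2$-Wasserstein distance, with the following properties.
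\begin{enumerate}
\item[(a)] If $n$ input weights are drawn independently and uniformly on the sphere of radius $R$, the minimum of $J$ over the output weights has expectation at most $\eta\,\E[f^*(x)^2]+O(1/n)$.
\item[(b)] For all $\rho'\in\mathcal W$ and $\sigma\in(0,\sigma_0]$, every solution of Eq.~\eqref{eq:flow} started from $\rho'$, with all weights multiplied by $\sigma$, satisfies
$$\E[f_t(x)^2]\leqslant\eta\,\E[f^*(x)^2]\qquad\text{for all }t\geqslant0.$$
In particular, its objective never goes below $(1-\sqrt\eta)^2\,\E[f^*(x)^2]$.
\item[(c)] The empirical measure of $n$ independent draws from $\rho$ belongs to $\mathcal W$ with probability at least $1-Ce^{-cn}$, where $c,C>0$ do not depend on $n$.
\end{enumerate}
\end{theorem}

Only a few properties of $\rho$ are used (see Appendix~\ref{app:init}). They also hold when $w$ is uniform on the unit sphere and $a$ is an independent random sign.

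\paragraph{Targets and potentials.}
From now on, $\theta$ denotes a point of the unit sphere $\Sp=\Sp^{d-1}$, $d\theta$ the uniform probability measure, and $\nabla$ the gradient on $\Sp$. We have~\cite{cs}
$$
\langle\varphi_\theta,\varphi_{\theta'}\rangle=k(\theta^\top\theta'),\qquad k(\cos t)=\frac{\sin t+(\pi-t)\cos t}{\pi},\qquad k'(\cos t)=1-\frac t\pi,\qquad t\in[0,\pi].
$$
The function $\theta\mapsto k(\theta^\top\theta')$ is smooth except for cubic singularities at $\pm\theta'$. Its second derivatives are therefore Lipschitz.

The flow depends on the target only through the \emph{potential} $T(\theta)=\langle f^*,\varphi_\theta\rangle$. We call $T$ \emph{admissible} if it is smooth and its odd part is linear. The Sobolev structure of the spline space lets us prescribe $T$ freely.

\begin{proposition}[Prescribing the potential]\label{prop:rep}
Every admissible $T$ is the potential of a target $f^*=\int\nu(\theta)\varphi_\theta\,d\theta$, where $\nu$ and $f^*$ are smooth on $\Sp$. Up to constants depending only on $d$,
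$$\|f^*\|\asymp\|T\|_{H^{(d+2)/2}(\Sp)},\qquad \|\nu\|_{L_2(\Sp)}\asymp\|T\|_{H^{d+2}(\Sp)}.$$
\end{proposition}
\begin{proof}
The map $\nu\mapsto f^*|_{\Sp}$ multiplies spherical harmonics of degree $j$ by a scalar. This scalar vanishes for odd $j\geqslant3$, and otherwise has modulus $\asymp(1+j)^{-(d+2)/2}$ \cite[Appendix D]{bach17}. The map $f^*|_{\Sp}\mapsto T$ is a constant multiple of the same operator. We invert both on the even degrees and on degree one.
\end{proof}

\paragraph{Mechanism.}
From a small initialization, the network condenses into two clusters. Almost all the energy of our target lies in an oscillating component, which only neurons pointing into a small region can see. Neurons that stayed there could grow exponentially, and this growth is what drives the conditional theorems. In our construction, the two clusters travel forever, more and more slowly, along a flat valley of the objective. On each trip they tilt $V_t$ enough to empty that region through one-way barriers.

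The main obstacle is that the loss is strictly convex in $f$. A valley along which $f$ changes can only be flat if one of the clusters is unstable to splitting. We make the two clusters take turns in this role, so that each contracts more than it expands over a full trip.

Several ingredients have precedents. Smooth gradient flows that spiral forever are classical~\cite{pdm,ama}. Condensation from small weights was described in~\cite{mbg}, and the splitting criterion in~\cite{fa}. Earlier contraction compensating for later instability is familiar from delayed bifurcations~\cite{nei}.

\section{Networks with two neurons}

A \emph{state} is a tuple $p=(m^+,\theta^+,m^-,\theta^-)$ with $m^\pm>0$ and $\theta^\pm\in\Sp$. We set
$$f_p=m^+\varphi_{\theta^+}-m^-\varphi_{\theta^-},\qquad F_p(\theta)=\langle f_p,\varphi_\theta\rangle,\qquad V_p=F_p-T.$$
For two neurons of opposite signs with $|a|=|w|$, Eq.~\eqref{eq:flow} becomes
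\begin{equation}\label{eq:two}
\dot m^s=-2m^s\big(\lambda+sV_p(\theta^s)\big),\qquad \dot\theta^s=-s\nabla V_p(\theta^s),\qquad s\in\{+,-\}.
\end{equation}
This is the gradient flow of $L(p)=\frac12\|f_p-f^*\|^2+\lambda(m^++m^-)$ for the metric $\sum_s\big(\frac{(dm^s)^2}{2m^s}+m^s|d\theta^s|^2\big)$. A state is \emph{planar} if $\theta^+$ and $\theta^-$ lie on the circle $\Sp\cap{\rm span}(e_1,e_2)$. It is \emph{symmetric} if moreover $m^+=m^-$ and $\theta^-=S\theta^+$, where $S$ flips the sign of the second coordinate.

\subsection{A two-neuron teacher}

Let $\theta_*^\pm=\cos\frac{\pi}{10}\,e_1\pm\sin\frac\pi{10}\,e_2$, $p_*=(1,\theta_*^+,1,\theta_*^-)$ and $F=F_{p_*}$. Our potential will be a perturbation of $F$. The following facts are shown in Appendix~\ref{app:teacher}.

\begin{proposition}[Unperturbed problem]\label{prop:teacher}
The function $F$ has exactly two critical points, a non-degenerate maximum $\bar\theta^+$ and a non-degenerate minimum $\bar\theta^-$, with $\bar\theta^\pm=\cos\bar t\,e_1\pm\sin\bar t\,e_2$ and $\bar t\in(\frac\pi5,\frac\pi2)$.

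For $T=F$ and $\lambda=0$, the state $p_*$ is a non-degenerate minimum of $L$. It attracts every symmetric state with $\theta^+_1,\theta^+_2>0$ and $L(p)<\frac12\|f^*\|^2$.
\end{proposition}

Let $D^\pm\subset\Sp$ be the ball of radius $1/10$ around $\theta^\pm_*$. We fix small balls $O^\pm$ around $\bar\theta^\pm$, whose closures lie in $\{\theta_1>0\}$ and avoid $D^+\cup D^-$. We say that $(T,\lambda)$ is \emph{$\eps$-close} to $(F,0)$ if $0<\lambda<\eps$, $T=F$ on $O^+\cup O^-$, $|T-F|<\eps$ everywhere, and $|\nabla(T-F)|<\eps$ at all points at distance at least $\eps$ from $\{e_3,-e_3\}$.

\subsection{A valley that is stable on average}

Consider an additional neuron of negligible mass $m$, sign $s$ and direction $\theta$. It is harmless if it either dies out or merges with $\theta^s$. We measure both effects with the single quantity $m|\theta-\theta^s|^\kappa$, where $\kappa\in(0,1)$. This quantity decays at the rate
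$$
\mathcal R^s(p,\theta)=2\big(\lambda+sV_p(\theta)\big)+\kappa\,\frac{s\big(\nabla V_p(\theta)-\nabla V_p(\theta^s)\big)^\top(\theta-\theta^s)}{|\theta-\theta^s|^2}.
$$
At $\theta=\theta^s$, we replace the fraction by the smallest eigenvalue of $s\nabla^2V_p(\theta^s)$. Then $\mathcal R^s$ is locally bounded and lower semi-continuous in $(p,\theta)$. When $p$ moves slowly, the neuron spends most of its time near critical points of $V_p$. We thus define the \emph{score} of a closed set $Z\subset\Sp$ as
$$
\mathcal S^s_Z(p)=\inf\big\{\mathcal R^s(p,\theta):\theta\in Z,\ \nabla V_p(\theta)=0\big\},\qquad\inf\varnothing=+\infty.
$$
The next proposition is the main construction (see Appendix~\ref{app:land}).

\begin{proposition}[Landscape]\label{prop:land}
Let $\eps_0,\eta>0$, and let $\K$ be a compact set of planar states attracted by $p_*$ for $(T,\lambda)=(F,0)$. There exist $\lambda,\kappa,\beta\in(0,1)$ and admissible potentials $T_N$, $N\geqslant1$, such that:
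\begin{enumerate}
\item[(i)] $(T_N,\lambda)$ is $\eps_0$-close to $(F,0)$.
\item[(ii)] $L$ has a connected smooth surface $\M$ of critical points, with positive-definite Hessian in the normal directions. On $\M$, we have $\theta^\pm\in D^\pm$ and $m^++m^-<5/2$, and $(\theta^+_3,\theta^+_4)$ is a chart. The surface contains a smooth arc $\Gamma$ with distinct endpoints $p^0,p^1$. The trajectories of Eq.~\eqref{eq:two} from $\K$ do not depend on $N$ and converge to $p^0$.
\item[(iii)] For each sign $s$, the sphere is covered by four closed \emph{zones}, with the following property. Suppose $\dot\theta=-s\,b(t)\nabla V_t(\theta)$, where $b(t)>0$ and each $V_t$ is sufficiently $C^1$-close to $\{V_p:p\in\Gamma\}$. Then time splits into at most four intervals, on each of which $\theta$ stays in one zone.
\item[(iv)] For each sign $s$ and each of its zones $Z$, \ $(1-\beta)\,\mathcal S^s_Z(p^0)+\beta\,\mathcal S^s_Z(p^1)>0$.
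\item[(v)] The targets given by Prop.~\ref{prop:rep} satisfy $\|f^*_N\|\to\infty$ and $\limsup_N\lambda\|\nu_N\|_{L_2}/\|f_N^*\|^2<\eta/2$.
\end{enumerate}
\end{proposition}

\subsection{Perpetual motion in the valley}

An arbitrarily small change of the potential makes the two neurons alternate between $p^0$ and $p^1$, with the time proportions that appear in (iv). The proof is in Appendix~\ref{app:spiral}.

\begin{proposition}[Spiral]\label{prop:spiral}
Let $T=T_N$ and $\eps>0$, and let $\Oc,\Oc_0,\Oc_1$ be neighborhoods of $\Gamma,p^0,p^1$. There exist a smooth even function $\tau$ supported in $\pm D^+$ and a neighborhood $U$ of $p^0$ with the following property. For all small enough $v_0>0$ and all $c_1>0$, there are $\eps'>0$ and a non-decreasing function $\omega(t)=o(t)$ such that any path that starts in $U$ and solves Eq.~\eqref{eq:two} for the potential $T-v_0\tau$, up to an error at most $\eps'e^{-c_1t}$:
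\begin{itemize}
\item stays in $\Oc$ and has length at most $\omega(t)$ on $[0,t]$;
\item spends, within any interval $[t',t]$, a time at least $(1-\beta-\eps)(t-t')-\omega(t)$ in $\Oc_0$, and a time at least $(\beta-\eps)(t-t')-\omega(t)$ in $\Oc_1$.
\end{itemize}
These conclusions hold for as long as the bound on the error does.
\end{proposition}

\section{Networks of arbitrary width}

All estimates in this section are deterministic, and none involves the width. Integrals are taken over the neurons.

\subsection{Comparison with two neurons}

For a neuron $z=(a,w)\neq0$, we define
$$
m=\tfrac12|z|^2,\qquad \zeta=\frac z{|z|},\qquad \theta=\frac w{|w|},\qquad s={\rm sign}(a),\qquad \iota=\frac{\big|a^2-|w|^2\big|}{a^2+|w|^2}.
$$
By homogeneity, $\frac d{dt}(a^2-|w|^2)=-2\lambda(a^2-|w|^2)$, so that
\begin{equation}\label{eq:bal}
m(t)\iota(t)=e^{-2\lambda t}m(0)\iota(0).
\end{equation}
The total mass $M(t)=\int m$ satisfies $\|f_t\|\leqslant M(t)$ and
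\begin{equation}\label{eq:mass}
\dot M=-2\langle f_t-f^*,f_t\rangle-2\lambda M\leqslant gM,\qquad g=2\max|T|-2\lambda.
\end{equation}

We attach a state $p(t)$ to the network. Let $m^\pm(t)=\int(\pm a)_+|w|$, and let $\theta^\pm(t)$ solve $\dot\theta^\pm=\mp\nabla V_t(\theta^\pm)$ with $\theta^\pm(0)=\bar\theta^\pm$. Thus $\zeta^\pm=(\pm1,\theta^\pm)/\sqrt2$ are the directions of two test neurons, which follow the flow without affecting it. We measure the distance to them by
$$
D=\min_\pm|\zeta-\zeta^\pm|,\qquad \Err_\kappa(t)=\int mD^\kappa .
$$
Let $\Delta=|\theta-\theta^s|/2$, with $\Delta=1$ if $a=0$ or $w=0$. Then $D\asymp\Delta+\iota$, and $\Err_1\leqslant2\Err_\kappa$.

Recall that the kernel has Lipschitz second derivatives. We also have $\frac d{dt}(a|w|)=-2mV_t(\theta)-2\lambda a|w|$ and $0\leqslant m-|a||w|\leqslant m\iota$. Hence, as long as $M$ is bounded,
\begin{equation}\label{eq:approx}
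\|V_t-V_{p(t)}\|_{C^2}+|M-m^+-m^-|\leqslant C\Err_1(t),\quad\text{and $p(t)$ solves Eq.~\eqref{eq:two} up to an error $C\Err_1(t)$.}
\end{equation}
The velocity of $\zeta$ is bounded, and it is Lipschitz near $\zeta^\pm$. Thus $\dot D\leqslant CD$ and $|\dot m|\leqslant Cm$, which give
\begin{equation}\label{eq:gron}
\Err_\kappa(t)\leqslant e^{C(t-t')}\Err_\kappa(t')\qquad\text{for }t\geqslant t'.
\end{equation}

\subsection{Initial phase}

The next proposition, proved in Appendix~\ref{app:init}, describes the condensation into two clusters.

\begin{proposition}[Condensation]\label{prop:init}
There exist $\eps_0>0$, a compact set $\K$ of planar states attracted by $p_*$ for $(F,0)$, and a neighborhood $\mathcal W$ of $\rho$ satisfying Theorem~\ref{thm}(c), with the following property. Let $T$ be admissible, with $(T,\lambda)$ $\eps_0$-close to $(F,0)$, and let $\kappa,\eps\in(0,1)$. There is $\sigma_0>0$ such that, for $\sigma\leqslant\sigma_0$ and $\rho'\in\mathcal W$, every solution has a time $t_0$ with
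$${\rm dist}(p(t_0),\K)\leqslant\eps,\qquad \Err_\kappa(t_0)\leqslant\eps,\qquad M\leqslant1\text{ on }[0,t_0].$$
\end{proposition}

\subsection{Long-time behavior}

\begin{proposition}[Trapping]\label{prop:trap}
Let $T=T_N$, $\lambda$ and $\kappa$ be as in Prop.~\ref{prop:land}. There exist $\tau$ and $U$ as in Prop.~\ref{prop:spiral} such that, for all small enough $v_0>0$, there is $\eps_2>0$ with the following property. If a solution for the potential $T-v_0\tau$ satisfies $p(t_0)\in U$ and $\Err_\kappa(t_0)\leqslant\eps_2$, then $M(t)\leqslant3$ for all $t\geqslant t_0$, and $\Err_1(t)\to0$.
\end{proposition}

\begin{proof}
We take $t_0$ as the origin of time, and keep the notation $V_p=F_p-T$ for the potential without~$\tau$.

\emph{Step 1: from scores to time averages.} For a sign $s$, one of its zones $Z$, and $B>0$, let
$$r_Z(p)=\min_{\theta\in Z}\big\{\mathcal R^s(p,\theta)+B|\nabla V_p(\theta)|^2\big\}.$$
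By compactness, $r_Z$ is locally bounded and lower semi-continuous, and $r_Z(p)$ increases to $\mathcal S_Z^s(p)$ as $B\to\infty$. By (iv), we can fix $B$ and $c>0$ so that $(1-\beta)r_Z(p^0)+\beta r_Z(p^1)\geqslant4c$ for all signs and zones.

We choose disjoint neighborhoods $\Oc_j$ of $p^j$ on which $r_Z\geqslant r_Z(p^j)-c$. We choose $\Oc$ small enough for (iii) to apply, and so that $m^++m^-<5/2$ on it. We then apply Prop.~\ref{prop:spiral} with $\eps$ small. The paths it describes satisfy
\begin{equation}\label{eq:avg}
\int_{t'}^tr_Z(p(u))\,du\geqslant2c(t-t')-C\omega(t).
\end{equation}
Let $c_1=\frac12\min\{c,2\lambda\kappa\}$, and let $\eps_3>0$ be small (depending on $v_0$). We work on the largest interval starting at $0$ on which $\Err_1(t)\leqslant\eps_3e^{-c_1t}$. By Eq.~\eqref{eq:approx}, Prop.~\ref{prop:spiral} applies to $p(t)$ on this interval. Moreover, $M\leqslant3$ and $\|V_t-V_{p(t)}\|_{C^2}\leqslant C(v_0+\eps_3)$ there.

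\emph{Step 2: nearly balanced neurons.} Let $e=m\Delta^\kappa$ and $\eps_1\in(0,\frac12)$. Consider a time interval $(t',t]$ on which a given neuron satisfies $\iota<\eps_1\Delta$. Its sign $s$ is then constant, and
$$
\dot\theta=-s\frac{|a|}{|w|}\nabla V_t(\theta),\qquad \frac12\leqslant\frac{|a|}{|w|}=1+O(\iota),\qquad \frac{\dot m}m=-2\big(\lambda+sV_t(\theta)\big)+O(\iota).
$$
Since $\iota/\Delta<\eps_1$, we obtain, with $p=p(t)$,
\begin{align*}
\frac d{dt}\log e&\leqslant-\mathcal R^s(p,\theta)+C(\eps_1+v_0+\eps_3),\\
\frac d{dt}\,sV_p(\theta)&\leqslant-\tfrac12|\nabla V_p(\theta)|^2+C(v_0+\eps_3+|\dot p|).
\end{align*}
The constant $C$ does not depend on $\eps_1$, $v_0$ or $\eps_3$. Taking these small, we get, while $\theta\in Z$,
$$
\frac d{dt}\big[\log e+2BsV_p(\theta)\big]\leqslant-r_Z(p)+c+C|\dot p|.
$$
We integrate over the at most four intervals given by (iii), and use Eq.~\eqref{eq:avg} and the bound on the length of $p$. This yields
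\begin{equation}\label{eq:decay}
e(t)\leqslant e(t')\exp\big(-c(t-t')+C+C\omega(t)\big),
\end{equation}
with the same constants for all neurons.

\emph{Step 3: all neurons.} Given $t$, either $\iota<\eps_1\Delta$ on all of $[0,t]$, or there is a last time $t'\leqslant t$ at which $\iota\geqslant\eps_1\Delta$. At that time, $e\leqslant\eps_1^{-\kappa}m^{1-\kappa}(m\iota)^\kappa$. Since $m$ changes by a bounded factor in unit time, Eqs.~\eqref{eq:bal} and~\eqref{eq:decay} give, in both cases,
$$
e(t)\leqslant C\exp\big(C\omega(t)-2c_1t\big)\Big[e(0)+\big(m(0)\iota(0)\big)^\kappa\sum_{j=0}^{\lfloor t\rfloor}m(j)^{1-\kappa}\Big].
$$
We integrate over the neurons, using H\"older's inequality and $M\leqslant3$. As $\Err_1\leqslant C\int(e+m\iota)$ and $\omega(t)=o(t)$, we find $\Err_1(t)\leqslant C'\eps_2^\kappa e^{-c_1t}$, where $C'$ does not depend on $\eps_2$. For $\eps_2$ small, this is less than $\frac12\eps_3e^{-c_1t}$. By continuity of $\Err_1$, the interval of Step~1 is $[0,\infty)$.
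\end{proof}

\section{Comparison with splines}

We now prove Theorem~\ref{thm}. If $z(t)$ is a solution for $(f^*,\lambda)$, then $\sqrt u\,z(ut)$ is a solution for $(uf^*,u\lambda)$, and $J$ is multiplied by $u^2$. It is therefore enough to treat a single value of $\lambda$, which we are free to choose.

\paragraph{Choice of the target.}
We take $\eps_0$, $\K$ and $\mathcal W$ from Prop.~\ref{prop:init}, which gives (c). We then take $\lambda$, $\kappa$ and $T_N$ from Prop.~\ref{prop:land}. Let $M_1\geqslant3$ be such that $m^++m^-\leqslant M_1-1$ along all trajectories from $\K$. Such a bound exists because $L$ decreases and $\lambda>0$, and by (ii) it does not depend on $N$. By (v), we can fix $N$ such that
\begin{equation}\label{eq:choice}
M_1^2<\eta\|f^*\|^2,\qquad \lambda\|\nu\|_{L_2}<\tfrac\eta2\|f^*\|^2.
\end{equation}
Our final potential is $T_N-v_0\tau$, with $\tau$ from Prop.~\ref{prop:trap}. For $v_0$ small, it still satisfies (i) and Eq.~\eqref{eq:choice}.

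\paragraph{Frozen input weights.}
Let $R^2=\|\nu\|_{L_2}$, and for $w_j=R\theta_j$ choose $a_j=\nu(\theta_j)/R$. The network is then an unbiased Monte Carlo estimate of $f^*$, and
$$\E J\leqslant\lambda\|\nu\|_{L_2}+\frac{\|\nu\|_{L_2}^2}{2n}.$$
Since $\|f^*\|^2=2\E[f^*(x)^2]$, this proves (a).

\paragraph{Trained input weights.}
All trajectories from the compact set $\K$ converge to $p^0$. Hence there are $t_1,\eps>0$ such that every path that starts within $\eps$ of $\K$, and solves Eq.~\eqref{eq:two} for $T_N$ up to an error $\eps$, enters $U$ within time $t_1$, while keeping $m^++m^-\leqslant M_1-\frac12$. We fix $v_0$ small enough for $v_0\tau$ to contribute at most $\eps/2$ to this error.

For $\sigma_0$ small, Prop.~\ref{prop:init} brings $p(t)$ near $\K$, with $\Err_\kappa$ as small as we wish. By Eqs.~\eqref{eq:mass}--\eqref{eq:gron}, $p(t)$ then enters $U$ with $\Err_\kappa\leqslant\eps_2$, and Prop.~\ref{prop:trap} applies from that time on. In all three phases, $\|f_t\|\leqslant M(t)\leqslant M_1$. Together with Eq.~\eqref{eq:choice}, this proves (b). \hfill$\square$

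\paragraph{Consistency with conditional results.}
We have $\|f_t-f_{p(t)}\|\to0$, and $p(t)$ returns forever to small neighborhoods of $p^0$ and $p^1$. Thus $f_t$ stays bounded and has no limit. It is the convergence assumption of~\cite{cb18} that fails.

\section{Conclusion}

For Gaussian inputs and a smooth target, training both layers of a ReLU network can forfeit essentially everything that the associated spline achieves. The failure persists at infinite width and is the typical outcome at large finite widths. Approximation bounds for networks with free input weights thus do not transfer to gradient flow under smoothness assumptions alone.

Our proof uses a positive weight decay, a small initialization and continuous time. The target is specially constructed and is not analytic. We do not know whether such a failure can occur for analytic targets, or for $d\leqslant3$.

\appendix

\section{Proof of Proposition~\ref{prop:teacher}}\label{app:teacher}

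\paragraph{Critical points of $F$.}
Away from the circle, $\theta\mapsto(\theta^\top\theta_*^+,\theta^\top\theta_*^-)$ is a submersion. Since $k'>0$ on $(-1,1)$, there is no critical point there.

On the circle, we use the angle $t$ and set $b=\pi/10$. The function $F$ is odd in $t$ and positive on $(0,\pi)$, and
$$\pi F'(t)=G(t+b)-G(t-b),\qquad F''+F=\tfrac2\pi\big(|\sin(t-b)|-|\sin(t+b)|\big),$$
where $G$ is $2\pi$-periodic with $G(t)=(\pi-|t|)\sin t$ on $[-\pi,\pi]$. The function $G$ increases on $[-\frac{3\pi}{10},\frac{3\pi}{10}]$ and decreases on $[\frac{2\pi}5,\frac{8\pi}5]$. Thus $F'>0$ on $[0,\frac\pi5]$ and $F'<0$ on $[\frac\pi2,\pi]$. The second identity gives $F''<0$ on $(0,\frac\pi2)$, so there is a unique critical angle $\bar t\in[0,\pi]$.

In the directions normal to the circle, the Hessian at $\bar\theta^+$ is $c_-k'(c_-)-c_+k'(c_+)$ times the identity, where $c_\pm=\cos(\bar t\mp b)$. This is negative because $c_+>|c_-|$. The minimum is treated using $F\circ S=-F$.

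\paragraph{Non-degeneracy of $p_*$.}
Let $Q(p)=\frac12\|f_p-f_{p_*}\|^2$, which is $C^2$ near $p_*$. For variations $U^\pm$ of $m^\pm\theta^\pm$, its second-order term is
\begin{equation}\label{eq:Q0}
Q_0=\E\Big[\big(x^\top U^+1_{x^\top\theta_*^+>0}-x^\top U^-1_{x^\top\theta_*^->0}\big)^2\Big].
\end{equation}
This is positive definite, since each half-space contains an open set disjoint from the other.

\paragraph{Symmetric trajectories.}
Symmetry is preserved by the flow. We write $m^\pm\theta^\pm=ue_1\pm ve_2$, and $(u_*,v_*)$ for the coordinates of $p_*$. For $u,v\geqslant0$, separating odd and even parts gives $L=\ell(u,v)$, where
$$\ell(u,v)=(v-v_*)^2+\E[r^2],\qquad r=\min\{u|x_1|,v|x_2|\}-\min\{u_*|x_1|,v_*|x_2|\},$$
$$\tfrac12\partial_u\ell=\E\big[r|x_1|1_{u|x_1|<v|x_2|}\big],\qquad\tfrac12\partial_v\ell=v-v_*+\E\big[r|x_2|1_{v|x_2|<u|x_1|}\big].$$
With $(u,v)=|w|w$, the flow is $\dot w=-\frac12|w|\,(\partial_u\ell,\partial_v\ell)$.

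The trajectory stays away from the origin because $\ell<\ell(0,0)$. It stays in the quadrant because $\partial_u\ell<0$ when $u=0$ and $\partial_v\ell<0$ when $v=0$. It is bounded: if $w_1^2\geqslant u_*$, then $u\geqslant u_*$ and $\partial_u\ell\geqslant0$, and similarly for $w_2$. It therefore accumulates only on critical points of $\ell$ with $u,v>0$.

If such a point has $u/u_*\geqslant v/v_*$, then $r=(u-u_*)|x_1|$ on $\{u|x_1|<v|x_2|\}$, so $u=u_*$. Then $v\leqslant v_*$ and $r\leqslant0$, and $\partial_v\ell=0$ forces $v=v_*$. If $u/u_*\leqslant v/v_*$, the same argument gives first $v=v_*$ and then $u=u_*$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:land}}\label{app:land}

We look for $T=F-W$. Then $V_p=W+(F_p-F)$ and, dropping an additive constant,
\begin{equation}\label{eq:L}
L(p)=Q(p)+m^+\big(\lambda+W(\theta^+)\big)+m^-\big(\lambda-W(\theta^-)\big).
\end{equation}
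The valley has a small size $\delta$. We take $\lambda=\lambda_0\delta$ and $\kappa=\delta^2$. The constants $\lambda_0\leqslant1$, $\beta$, $\Lambda$ and $\delta$ are chosen in this order, and $o(\cdot)$, $O(\cdot)$ refer to $\delta\to0$.

On $D^\pm$, let $\xi$ be $\delta^{-1}$ times the orthogonal projection of $\theta$ onto the tangent space at $\theta_*^\pm$. We write $\xi=(X,z)$, with $X=(u,y)=(\theta_3,\theta_4)/\delta$ and $z\in\rb^{d-3}$, and we set $m^\pm=1+\delta\mu^\pm$. In these coordinates, $Q/\delta^2\to Q_0$ locally in $C^2$. The intersection of the two half-spaces in Eq.~\eqref{eq:Q0} has probability $2/5$, so
$$Q_0=\tfrac12|X^+|^2+\tfrac12|X^-|^2-\gamma\,(X^+)^\top X^-+Q_1(\mu^\pm,z^\pm),\qquad\gamma=0.8,$$
where $Q_1$ is positive definite.

\subsection{A local model}

Let $\xi_0^\pm=0$, $\xi_1^+=(1,0,0)$ and $\xi_1^-=(0.7,0,0)$. Given functions $v^\pm$ of $\xi$, let $v_j^\pm$ be $v^\pm$ minus its first-order Taylor polynomial at $\xi_j^\pm$.

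\begin{proposition}[Local model]\label{prop:local}
For each $\Lambda\geqslant100$, there are smooth functions $v^\pm$ on $\rb^{d-1}$ such that:
\begin{enumerate}
\item[(1)] $\nabla v^\pm(\xi)-(\Lambda-1)\xi$ is bounded. When $X=0$, we have $v^\pm=\frac{\Lambda-1}2|z|^2$ and $\partial_Xv^\pm=0$.
\item[(2)] $L_0=Q_0+v^+(\xi^+)+v^-(\xi^-)$ and its gradient vanish on a surface $\{X^-=H(X^+),\ z^\pm=0,\ \mu^\pm=0\}$, on which the Hessian in the variables other than $X^+$ is positive definite. The smooth map $H$ is defined near $[0,1]\times\{0\}$ and sends this segment increasingly onto $[0,0.7]\times\{0\}$.
\item[(3)] $v_j^\pm\geqslant-1$, and the Hessian of $v_j^\pm$ at $\xi_j^\pm$ is at least $-I$.
\item[(4)] The Hessians of $v_0^+$ at $\xi_0^+$ and of $v_1^-$ at $\xi_1^-$ equal $(\Lambda-1)I$. The function $v_1^-$ has no other critical point, and $v_0^+\geqslant0.03$ at its other critical points.
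\end{enumerate}
\end{proposition}

\begin{proof}
Let $h$ be a smooth, concave, increasing function equal to $\min\{\Lambda u/\gamma,\ 0.7+\gamma(u-1)/\Lambda\}$ outside a compact subset of $(0,0.01)$. Then $h\geqslant0.69$ on $[0.01,1]$. We choose smooth convex functions $\alpha^\pm$, with $\alpha^\pm(0)=0$, such that
\begin{align*}
(\alpha^+)'&=\gamma h\ \text{ near }(-\infty,1],&(\alpha^+)''&=\Lambda\ \text{ on }[1.01,\infty),\\
(\alpha^-)'&=\gamma h^{-1}\ \text{ near }[0,\infty),&(\alpha^-)''&=\Lambda\ \text{ on }(-\infty,-0.01].
\end{align*}
We first consider $\tilde v^\pm=\alpha^\pm(u)+\frac\Lambda2(y^2+|z|^2)-\frac12|\xi|^2$, which satisfy (1). They satisfy (3) because $\alpha^\pm$ is convex, with second derivative $\Lambda$ outside $[-0.01,1.01]$. For (4), the Hessians are as stated, and all critical points lie on the $u$-axis, where we argue as follows.
\begin{itemize}
\item The derivative $\gamma h(u)-u$ of $\tilde v_0^+$ is negative for $u<0$, positive on $(0,0.55]$, and concave on $[0,1]$. The values of $\tilde v_0^+$ at $u=0.5$ and $u=1$ are at least $0.552\times0.49-0.125>0.14$ and $0.552\times0.99-0.5>0.046$. By concavity of the derivative, the minimum over $[0.5,1]$ is attained at an endpoint. Beyond $u=1$, the function decreases by at most $0.46\times0.01+0.46^2/198<0.006$. Thus $\tilde v_0^+\geqslant0.04$ for $u\geqslant0.5$.
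\item The derivative $(\alpha^-)'(u)-u-0.1$ of $\tilde v_1^-$ is convex on $[0,\infty)$, negative at $0$, and zero at $0.7$. It is also negative for $u<0$. Its only zero is therefore $0.7$.
\end{itemize}

To obtain (2), let $A(u)>0$ be smooth, equal to $\Lambda$ near $0$ and to $\gamma^2/\Lambda$ near $1$. Let $P^+(X)=\alpha^+(u)+\frac12A(u)y^2$. On a thin neighborhood of $[0,1]\times\{0\}$, its Hessian is positive definite and $H=\nabla P^+/\gamma$ is a diffeomorphism. We define the Legendre transform $P^-(H(X))=\gamma X^\top H(X)-P^+(X)$.

The function $P^+(X^+)+P^-(X^-)-\gamma(X^+)^\top X^-$ vanishes with its gradient on the graph of $H$, and $\nabla^2P^-=\gamma^2(\nabla^2P^+)^{-1}$ there. Moreover, $P^-$ is even in $y$ and $P^-(u,0)=\alpha^-(u)$. The differences $P^\pm-\alpha^\pm(u)-\frac\Lambda2y^2$ are therefore smooth multiples of $y^2$. They vanish near $X=0$ for the sign $+$, and near $X=(0.7,0)$ for the sign $-$.

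We add these differences to $\tilde v^\pm$, multiplied by cutoffs equal to one near the two segments, of fixed width in $(u,z)$ and of width $\eps$ in $y$. This gives (2), and preserves (1) and the statements on Hessians. The modification has $C^1$-norm at most $C\eps$, and it vanishes on fixed neighborhoods of $\xi_0^+$ and $\xi_1^-$, respectively. The rest of (3) and (4), which held with a margin, is thus preserved for $\eps$ small.
\end{proof}

\subsection{Definition of the potential}

We set $W=W_1+\lambda\psi+W_2+W_3+W_4$. Each $W_i$ is even. We describe it near one point of each antipodal pair, and it vanishes elsewhere.

\paragraph{Wells.}
Let $\Phi$ be smooth, concave and non-decreasing, with $\Phi(t)=t$ for $t\leqslant\frac12$ and $\Phi(t)=1$ for $t\geqslant2$. On $D^\pm$, we define $W_1$ by
$$\lambda\pm W_1=\lambda\,\Phi\big(\delta^2v^\pm(\xi)/\lambda\big).$$
Each well has radius $O(\sqrt\delta)$, and $|\nabla W_1|=O(\sqrt\delta)$.

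\paragraph{Odd part.}
Let $\psi(\theta)=\frac14\theta_2(\varsigma(\theta_1)-1)$. Here $\varsigma$ is smooth and odd, $|\varsigma|\leqslant1$, and $\varsigma(\theta_1)=1$ on $D^\pm\cup O^\pm$. Then $\psi$ is admissible, $|\psi|\leqslant\frac12$, and $\psi=0$ on $D^\pm\cup O^\pm$. On $-D^\pm$, we have $\pm\psi\geqslant0.104$, which makes the antipodal copies of the wells harmless.

We fix $C_0\geqslant\|\psi\|_{C^1}$ such that $\|F_p-F\|_{C^2}\leqslant C_0\delta$ whenever the rescaled coordinates of $p$ are bounded by $2$.

\paragraph{Oscillating component.}
Let $\bar e$ be the unit vector in the direction of $\theta_*^+-0.7\theta_*^-$. Near $e_3$, we use the coordinates $\theta=\sin q\,\bar e+\cos q\,\exp_{e_3}(Y)$, where $Y\in\rb^{d-2}$ is orthogonal to $e_3$ and $\bar e$. The gradients of $q$ and $|Y|$ are orthogonal. Near $-e_3$, we use the coordinates of $-\theta$. In both charts, the function
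$$\Pi(\theta)=\theta_3\big[k'(\theta^\top\theta_*^+)-0.7\,k'(\theta^\top\theta_*^-)\big]$$
satisfies $\partial_q\Pi=|\theta_*^+-0.7\theta_*^-|/\pi=:2c_0$ at the origin.

We choose $\varrho>0$ so that the region $\{|q|,|Y|\leqslant2\varrho\}$ lies at distance less than $\eps_0$ from $\pm e_3$, avoids the circle and the balls $\pm D^\pm$ and $O^\pm$, and has $\partial_q\Pi\geqslant c_0$. We define the following sets, each taken in both charts:
$$B_1=\{-\varrho\leqslant q\leqslant0,\ |Y|\leqslant\varrho\},\qquad B_{\rm osc}=\{0\leqslant q\leqslant\varrho,\ |Y|\leqslant\varrho\},\qquad B_2=B_1\cup B_{\rm osc}.$$
Let $E\neq0$ be a smooth function of $(q,Y)$, supported in the interior of $B_{\rm osc}$, with $|\partial_qE|\leqslant c_0/4$. We set
$$W_2=\delta E(q,Y)\cos(NY_1).$$
This is the only term that depends on $N$. As $N\to\infty$, we have $\|W_2\|_{H^r}\asymp\delta N^r$, with constants depending only on $E$, $r$ and $d$. By Prop.~\ref{prop:rep}, $\|f_N^*\|\to\infty$ and the upper limit in (v) is at most $C\lambda_0$, where $C$ depends only on $E$ and $d$. We choose $\lambda_0$ small enough to get (v), and such that $\lambda_0|\partial_q\psi|\leqslant c_0/4$.

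\paragraph{Barriers.}
Let $W_3=\delta b(q)\chi(|Y|)$. Here $b\leqslant0$ is smooth and supported in $(-2\varrho,2\varrho)$, negative on $[-\varrho,\varrho]$, and non-decreasing on $[0,\varrho]$, with
$$|b|\leqslant\lambda_0/4,\qquad b'(-\varrho)\leqslant-6C_0,\qquad b'(0)\geqslant6C_0,\qquad b'(\varrho)\geqslant6C_0.$$
The cutoff $\chi$ is smooth and non-increasing, equal to $1$ near $0$ and to $0$ from $2\varrho$ on. It satisfies $\chi(\varrho)=\frac12$, and it is so steep there that $b\,\chi'(\varrho)\geqslant3C_0$ on $[-\varrho,\varrho]$. The outward normal derivative of $W_3$ is then at least $3C_0\delta$ on every face of $B_1$ and of $B_2$.

We now fix $\beta$, and then $\Lambda\geqslant100$, such that
\begin{equation}\label{eq:beta}
(1-\beta)\lambda_0>20\beta C_0,\qquad 1-\beta>60\beta,\qquad\beta\Lambda>6.
\end{equation}

\paragraph{Corrections.}
The term $W_4$ has two parts. The first makes $T$ smooth. The even part of $F$ is $C^2$, and it is smooth away from $\pm\theta_*^\pm$. By mollification and a cutoff, there is an even function of $(\theta_1,\theta_2)$, supported close to these four points and of $C^2$-norm at most $\delta^3$, whose difference with $F$ is smooth. We include it in $W_4$. By Eq.~\eqref{eq:L}, $L/\delta^2$ is now smooth and converges to $L_0$ locally in $C^2$.

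The second part makes the valley exactly flat. For $X^+$ near $[0,1]\times\{0\}$ and $t$ near $0$, we minimize $L/\delta^2+m^+t$ locally over all variables other than $X^+$. By (2) and the implicit function theorem, the minimizer is unique and smooth, and the minimal value $\ell_\delta(X^+,t)$ converges to $t$ in $C^2$. The equation $\ell_\delta(X,t_\delta(X))=0$ thus defines a smooth function $t_\delta$, which tends to zero in $C^2$.

On $D^+$, we add to $W_4$ the function $\delta^2t_\delta(X)$, multiplied by fixed cutoffs in $X$ and $|z|$ that are equal to one near the segment. The minimizers now form a surface $\M$ of critical points of $L$, with positive-definite normal Hessian, parameterized by $X^+$. As $\delta\to0$, it converges to the surface in (2). Let $\Gamma$ be the part where $X^+\in[0,1]\times\{0\}$, and let $p^j$ be the point where $X^+=(j,0)$. The rescaled directions of $p^j$ converge to $\xi_j^\pm$, and its coordinates $\mu^\pm$ tend to zero.

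The potential $T_N=F-W$ is admissible, and (i) holds for $\delta$ small, uniformly in $N$.

\subsection{Planar trajectories}

Before the last correction, $\nabla T$ is tangent to the circle along the circle, so $\nabla L$ is tangent to the set of planar states. For $X^+=0$, the local minimizer among planar states is therefore critical in all the minimized variables, and it coincides with the minimizer above. Thus $p^0$ is planar, $\partial_X\ell_\delta(0,t)=0$, and $\nabla t_\delta(0)=0$. Planar states hence remain invariant after the correction. Their dynamics does not involve $W_2$.

We parameterize planar states near $p_*$ by $m^\pm$ and the unscaled tangential coordinates $t^\pm$. On a ball $\mathcal N$ around $p_*$, independent of $\delta$, both $Q$ and $(p-p_*)^\top\partial_pQ$ are at least $c|p-p_*|^2$. Up to terms that are $o(\delta)$ in $C^1$, we have
$$L=Q+\sum_\pm m^\pm\phi(t^\pm),\qquad\phi(t)=\lambda\Phi\Big(\frac{(\Lambda-1)t^2}{2\lambda}\Big).$$
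Here $t\phi'(t)\geqslant0$ and $0\leqslant\phi(t)\leqslant\sqrt{\Lambda\lambda}\,|t|$. For $\delta$ small, it follows that
$$(p-p_*)^\top\partial_pL\geqslant\tfrac c2|p-p_*|^2-o(\delta)|p-p_*|.$$
All critical points in $\mathcal N$ are thus within $o(\delta)$ of $p_*$. The planar Hessian is positive definite in that range, so $p^0$ is the only one.

Since $L-Q\to0$ uniformly, there is a smaller ball $\mathcal N'$, independent of $\delta$, whose trajectories stay in $\mathcal N$ and hence converge to $p^0$. For $(F,0)$, all trajectories from $\K$ are in the interior of $\mathcal N'$ at some common time. The planar vector fields differ by $O(\sqrt\delta)$, so the same holds for $(T_N,\lambda)$. This proves (ii).

\subsection{Zones and scores}

Let $C^s\subset D^s$ be the ball $\{\delta^2|\xi|^2\leqslant\lambda/(2\Lambda)\}$. The zones for the sign $s$ are $B_1$, $B_{\rm osc}$, $C^s$, and the closure $Z^s$ of the rest of the sphere.

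For $p\in\Gamma$, the gradient of $F_p-F+\lambda\psi$ has norm at most $2C_0\delta$. Hence $V_p$ has a positive outward derivative on all faces of $B_1$ and $B_2$. Positive neurons cannot leave these two sets, and negative neurons cannot enter them. By (1), the outward derivative of $sV_p$ on $\partial C^s$ is positive, of order $\sqrt\delta$, so neurons of sign $s$ cannot leave $C^s$. These inequalities are strict and survive $C^1$-small perturbations, which proves (iii).

For (iv), note that $\lambda+sV_{p^j}$ and its gradient vanish at $\theta^s$, since $p^j$ is a critical point of $L$. At $\theta^s$, the rate $\mathcal R^s$ is thus $\delta^2$ times the smallest eigenvalue of $s\nabla^2V_{p^j}$. At any other critical point of $V_{p^j}$, it equals $2(\lambda+sV_{p^j})$.

\paragraph{Zone $B_{\rm osc}$.}
Here $F_{p^1}-F=\delta\Pi+o(\delta)$ in $C^1$, so that, for all $N$,
$$\partial_qV_{p^1}\geqslant\delta\big(c_0-\tfrac{c_0}4-\tfrac{c_0}4-o(1)\big)>0.$$
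The score at $p^1$ is $+\infty$.

\paragraph{Zones $B_1$ and $Z^s$.}
We have $\lambda+sW\geqslant\lambda/10$ on these zones. Indeed, on $D^s\setminus C^s$, property (1) gives $\delta^2v^s\geqslant\lambda/5$. On $-D^s$, we use $s\psi\geqslant0.104$ and $v^s\geqslant-1$. Everywhere else, $sW_1\geqslant0$ and $|\lambda\psi+W_3|\leqslant3\lambda/4$. In all cases, $W_4=o(\delta^2)$.

Moreover, $|F_{p^0}-F|=o(\delta)$ and $|F_{p^1}-F|\leqslant C_0\delta$. The scores are therefore at least $\lambda_0\delta/10$ at $p^0$, and at least $-2C_0\delta$ at $p^1$.

\paragraph{Zones $C^\pm$.}
On $C^s$, the functions $(\lambda+sV_{p^j})/\delta^2$ and $v^s$ have Hessians in $\xi$ that differ by $o(1)$, uniformly. The first one vanishes with its gradient at a point that tends to $\xi_j^s$. It therefore converges locally in $C^2$ to $v_j^s$, and by (1) its critical points stay in a bounded set. In the two cases covered by (4), the point $\theta^s$ is the only critical point near $\xi_j^s$, by non-degeneracy. For $\delta$ small, (3) and (4) give
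$$
\mathcal S^+_{C^+}(p^0)\geqslant\frac{\delta^2}{20},\qquad\mathcal S^+_{C^+}(p^1)\geqslant-3\delta^2,\qquad\mathcal S^-_{C^-}(p^0)\geqslant-3\delta^2,\qquad\mathcal S^-_{C^-}(p^1)\geqslant\frac{\Lambda\delta^2}2.
$$
For all zones, (iv) now follows from Eq.~\eqref{eq:beta}. \hfill$\square$

\section{Proof of Proposition~\ref{prop:spiral}}\label{app:spiral}

We adapt the classical spiral of~\cite{pdm}, with a prescribed speed and with stability under errors. Distances and gradients refer to the metric of Eq.~\eqref{eq:two}.

\paragraph{Construction.}
We choose a smooth embedded loop in $\M\cap\Oc$ through $p^0$ and $p^1$. Near the loop, we use coordinates $\vartheta\in\rb/\mathbb Z$ along it and $\varrho$ (signed distance) across it, with $p^0=(0,0)$. The metric of $\M$ is $G(\vartheta,\varrho)d\vartheta^2+d\varrho^2$. Let $\varpi$ be a smooth positive probability density on $\rb/\mathbb Z$. We require it to give masses at least $1-\beta-\eps/2$ and $\beta-\eps/2$ to closed arcs in the interiors of $\Oc_0$ and $\Oc_1$, respectively.

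For a large integer $r_0$, we define coordinates $(r,y)$ on a spiraling strip by
$$\vartheta=r\bmod1,\qquad\varrho=\frac1r-\frac1{r_0}+y,\qquad r\geqslant r_0-3,\qquad|y|\leqslant\frac1{4r^2}.$$
Successive turns are disjoint. With $B=100/\min\varpi$, let
$$h(r,y)=\chi_1(r)\chi_2(r^2y)\Big[\int_r^\infty e^{-\sqrt u}\,\frac{G(u,0)}{\varpi(u)}\,du+\frac B2e^{-\sqrt r}y^2\Big].$$
The smooth cutoff $\chi_1$ vanishes near $r_0-3$ and equals one on $[r_0-2,\infty)$. The smooth cutoff $\chi_2$ is supported in $(-\frac14,\frac14)$ and equals one on $[-\frac18,\frac18]$. Each derivative of $h$ is bounded by a power of $r$ times $e^{-\sqrt r}$. Extended by zero, $h$ is therefore smooth and compactly supported on $\M$.

Using the chart in (ii), we write $h/m^+$ as a function of $(\theta^+_3,\theta^+_4)$. We extend it, with a cutoff away from $\M$, to a smooth even function $\tau$ supported in $\pm D^+$. Replacing $T$ by $T-v_0\tau$ adds $v_0m^+\tau(\theta^+)$ to $L$. This term equals $v_0h$ on $\M$.

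\paragraph{Dynamics.}
Let $\mathsf d$ be the distance from $p$ to $\M$, and let $(r,y)$ be the coordinates of the nearest point of $\M$. We write $Y=r^2y$ and $v=v_0e^{-\sqrt r}$. We take for $U$ a ball of radius $\mathsf d_0\ll r_0^{-2}$ around $p^0$. We argue as long as
$$r_0-1\leqslant r\leqslant r_0+1+t,\qquad|Y|\leqslant\tfrac1{10},\qquad\mathsf d\leqslant c'r^{-2},$$
where $c'$ is a small constant. In this range, the first two derivatives of the added term are $O(rv)$. For $\eps'$ small, the error $\eps'e^{-c_1t}$ is at most $v^2$.

The normal Hessian of $L$ is positive definite, so $\dot{\mathsf d}\leqslant-c\,\mathsf d+Crv$. Since $rv$ varies slowly, this gives
$$\mathsf d\leqslant\mathsf d_0e^{-ct}+Crv.$$
The Hessian of $L$ on $\M$ takes its values in the normal space, so $\nabla L$ contributes only $O(\mathsf d^2)$ to the velocity of the nearest point. This velocity is thus $-v_0\nabla_\M h+O(\mathsf e)$, where $\mathsf e=\mathsf d_0e^{-ct}+r^2v^2$. Using $\partial_\varrho=\partial_y$ and $\partial_\vartheta=\partial_r+r^{-2}\partial_y$, we get
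$$
\dot r=\big(1+O(r_0^{-1})\big)\frac v{\varpi(r)}+O(\mathsf e),\qquad\dot Y=-BvY+\Big(1+\frac{2Y}r\Big)\dot r+O(r^2\mathsf e).
$$
For $v_0$ small, $r^4v^2$ is uniformly negligible compared to $v$. Apart from the terms in $\mathsf d_0e^{-ct}$, we then have $0<\dot r<1$, and $|Y|$ decreases whenever $|Y|\geqslant1/20$. Those terms contribute at most $C\mathsf d_0r_0^2$ in total. Choosing $r_0$, $\mathsf d_0$ and $v_0$ in this order, none of the three working bounds is ever reached, and the path stays in $\Oc$.

After a time that does not depend on the path, $\mathsf d_0e^{-ct}$ is negligible compared to $v$. From then on, $\dot r\,\varpi(r)/v$ is as close to one as we wish. The factor $e^{-\sqrt r}$ is nearly constant over one turn. Each turn therefore spends fractions at least $1-\beta-\eps$ and $\beta-\eps$ of its duration in $\Oc_0$ and $\Oc_1$.

The turn $r\in[j,j+1]$ lasts a time of order $e^{\sqrt j}/v_0$, which is negligible compared to the time already elapsed as $j\to\infty$. Incomplete turns in $[t',t]$ thus account for a time $o(t)$. Finally, $|\dot p|\leqslant C(\mathsf d+rv)\to0$, so the length is $o(t)$. All these bounds are uniform over the paths. \hfill$\square$

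\section{Proof of Proposition~\ref{prop:init}}\label{app:init}

Let $\bar\zeta^\pm=(\pm1,\bar\theta^\pm)/\sqrt2$. Apart from the rate in Theorem~\ref{thm}(c), we use only the following properties of $\rho$. It has a finite second moment, it is invariant under $(a,w)\mapsto(-a,Sw)$, it gives no mass to $\{w_4=0\}$, and it gives positive mass to every open cone containing $\bar\zeta^+$ or $\bar\zeta^-$. Below, $c$ and $C$ do not depend on $T$, $\lambda$, $\rho'$ or $\sigma$, provided that $\eps_0$ and $\mathcal W$ are small. Potentials are extended to $\rb^d$ by homogeneity.

\paragraph{Concentration.}
Let $\bar M(t)=M(0)e^{gt}$, which bounds $M(t)$ by Eq.~\eqref{eq:mass}. We fix a small $\mu>0$ and define $t_0$ by $\bar M(t_0)=\mu$. Thus $t_0\to\infty$ as $\sigma\to0$. All estimates below are for $t\leqslant t_0$.

The direction $\zeta$ follows the gradient ascent of $\Psi_t(a,w)=-aV_t(w)$ on the unit sphere of $\rb^{1+d}$, and $\dot m/m=4\Psi_t(\zeta)-2\lambda$. By Prop.~\ref{prop:teacher}, $aT(w)$ attains its maximum on this sphere exactly at $\bar\zeta^\pm$, and these maxima are non-degenerate. Moreover, $\Psi_t-aT(w)=O(\bar M)$, both uniformly and in $C^2$ near $\bar\zeta^\pm$.

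Hence there are two small fixed caps around $\bar\zeta^\pm$ which are forward invariant, and in which distances contract at rate $c$. We have $|\zeta^\pm-\bar\zeta^\pm|\leqslant C\bar M$. The growth rate $\dot m/m$ is at most $g+C\bar M$ everywhere, and at most $g-c$ outside the caps.

For a neuron that starts in a cap, the growth rate is at least $g-Ce^{-ct}-C\bar M$. Each cap carries a fixed fraction of $M(0)$, so
$$c\bar M(t)\leqslant m^\pm(t)\leqslant\bar M(t).$$
A neuron that is in a cap at time $t/2$ has $D(t)\leqslant Ce^{-ct/2}$. Any other neuron has $m(t)\leqslant Ce^{gt-ct/2}m(0)$. After decreasing $c$, we obtain, for all $\kappa\in(0,1]$,
\begin{equation}\label{eq:conc}
\Err_\kappa(t)\leqslant C\bar M(t)e^{-c\kappa t}.
\end{equation}
In particular, $\Err_\kappa(t_0)\to0$ as $\sigma\to0$.

\paragraph{Planarity and symmetry.}
Since $\theta^\pm$ stay in $O^\pm$, the state $p(t)$ solves Eq.~\eqref{eq:two} for $(F,\lambda)$ up to an error $C\Err_1$, with a uniform constant. This system preserves planar states and contracts toward them. The sum $y$ of the distances from $\theta^\pm$ to the circle thus satisfies $\dot y\leqslant-cy+Ce^{-ct}$, and $y(t_0)\to0$ as $\sigma\to0$.

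The system is also invariant under $p\mapsto(m^-,S\theta^-,m^+,S\theta^+)$. Let $A={\rm dist}(\theta^+,S\theta^-)$ and $B=|\log(m^+/m^-)|$. Comparing $p(t)$ with its image and using Eq.~\eqref{eq:conc}, we get
$$\dot A\leqslant-cA+C\bar M(A+B)+Ce^{-ct},\qquad\dot B\leqslant CA+C\bar MB+Ce^{-ct}.$$
We apply Gr\"onwall's lemma to $B+C'A$ with $C'$ large, using $\int_0^{t_0}\bar M\leqslant C$. For any $t_1\leqslant t_0$,
\begin{equation}\label{eq:asym}
(A+B)(t_0)\leqslant C\big[(A+B)(t_1)+e^{-ct_1}\big].
\end{equation}

Consider the symmetric states with $m^\pm\in[c\mu,\mu]$ and $\theta^+$ in a small closed arc around $\bar\theta^+$. For $\mu$ small, Prop.~\ref{prop:teacher} shows that they lie in the basin of $p_*$ for $(F,0)$, which is open. We take for $\K$ a compact neighborhood of this set, among planar states, inside the basin. We then fix $t_1$ large in Eq.~\eqref{eq:asym}. Since $A(t_1)=O(\sigma^2)$, it remains to make $B(t_1)$ smaller than a fixed tolerance.

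\paragraph{Equality of the two masses.}
Let $Z_t$ be the flow of $\dot z=\nabla_z[aF(w)]$. We claim that it never reaches $w_4=0$ if $w_4\neq0$ initially. While $w\neq0$, $\dot w_4$ is a locally bounded multiple of $w_4$, so we only need to exclude $w=0$.

If $|a|\leqslant|w|$, this follows from the conservation of $a^2-|w|^2$ and from $|\dot z|\leqslant C|z|$. If $|a|>|w|$, the sign $s$ is constant. In the time variable $\int|a|/|w|\,dt$, the direction $\theta$ follows the gradient ascent of $sF$, and $\log|w|$ has derivative $sF(\theta)$. By Prop.~\ref{prop:teacher}, this derivative is eventually positive, which proves the claim.

Let $\chi$ be a continuous function of $\zeta$ with values in $[0,1]$. We take it invariant under $(a,w)\mapsto(-a,Sw)$, equal to zero near $\{w_4=0\}$, and such that $\int(1-\chi)|z|^2d\rho$ is very small. By compactness, on $[0,t_1]$, the trajectories of $Z_t$ from unit vectors in the support of $\chi$ stay away from $w=0$ and from the directions $\pm e_3$.

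For $\eps_0$ and $\sigma$ small, Gr\"onwall's lemma shows that the corresponding true trajectories, divided by $\sigma$, are uniformly close to those of $Z_t$, in relative terms. The masses of the remaining neurons grow by a bounded factor on $[0,t_1]$. Up to an arbitrarily small error, $m^\pm(t_1)/\sigma^2$ therefore equals
$$\int\chi\cdot\big[(\pm a)_+|w|\big]\circ Z_{t_1}\,d\rho'.$$
For $\rho'=\rho$, the two integrals are equal by symmetry. Since $m^\pm(t_1)\geqslant c\sigma^2$, the quantity $B(t_1)$ is as small as required for $\rho'$ close to $\rho$.

\paragraph{The neighborhood $\mathcal W$.}
We have only required the integrals of finitely many continuous $2$-homogeneous functions under $\rho'$ to be close to their values under $\rho$. For the masses of the caps, we use continuous minorants. These conditions define a $2$-Wasserstein neighborhood $\mathcal W$ of $\rho$. For Gaussian $\rho$, such functions are sub-exponential, and Bernstein's inequality gives Theorem~\ref{thm}(c). \hfill$\square$

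\end{document}
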